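# A DIRECT APPROACH TO THE CONVERGENCE OF QUASIBARRIER METHODS

Claude

*Autonomous unpublished manuscript*

This paper gives short proofs of the two principal results of Hamala [1], with their hypotheses and conclusions unchanged. The first says that a method with linear parameter converges in function values whenever its subproblems have minimum points. It follows here from one chain of inequalities.

The second gives the existence of interior minimum points, and convergence, for quasibarrier methods applied to convex programs with a strictly feasible point and a nonempty bounded optimal set. We minimize over the closed feasible set, where the original problem is simply the subproblem with parameter zero. The second result then no longer depends on the first. Its proof needs no recession directions, boundary sequences or directional derivatives.

## 1 Introduction

Let $f, -g_1,\dots,-g_m$ ($m\ge1$) be real convex functions on $R^n$. We study the *convex programming problem*

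$$\operatorname{Min}\{f(x)\mid x\in K\},\qquad K=\{x\mid g_i(x)\ge0\ \ (i=1,\dots,m)\}. \tag{1}$$

Its optimal set is denoted by $\hat K$, and $K^0=\{x\mid g_i(x)>0\ (i=1,\dots,m)\}$. A *quasibarrier method* minimizes the function

$$T(x,r)=f(x)+rG(x),\qquad G(x)=\sum_{i=1}^m\Gamma[g_i(x)], \tag{2}$$

over $K^0$ for $r=r_1>r_2>\dots\to0$ (written $r_k\downarrow0$). Three things are required of $\Gamma\colon(0,\infty)\to R$:

(CX) $\Gamma$ is convex;

(A) $\Gamma(\xi)/\xi\to0$ as $\xi\to\infty$;

(Q) $\Gamma(0):=\lim_{\xi\downarrow0}\Gamma(\xi)$ is finite, and $[\Gamma(\xi)-\Gamma(0)]/\xi\to-\infty$ as $\xi\downarrow0$.

The standard example is $\Gamma(\xi)=-\sqrt\xi$. Two questions arise.

*Question 1.* Why does $T(\cdot,r)$ have a minimum point in $K^0$?

*Question 2.* Why do these points solve (1) in the limit?

Fiacco and McCormick [2] answered both for barrier functions, where $\Gamma(\xi)\to+\infty$ as $\xi\downarrow0$. Hamala answered them under (Q) in Theorem 11 of [1], in three stages:

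a) He proves a general convergence theorem (his Theorem 4), using a monotonicity lemma and treating finite and infinite optimal values separately.

b) He proves an existence theorem (his Theorem 9), using boundary sequences and the fact that an unbounded closed convex set contains a ray.

c) He verifies the hypotheses of b) for (2), using directional derivatives and two-sided estimates of $G$ along rays.

Later work offers other routes to parts of the result. Auslender, Cominetti and Haddou [3] treat a wide class of penalty and barrier methods through recession functions. Barbara [4] discusses, for linear programs, functions that keep minimum points in the interior because their gradients are unbounded near the boundary. Byrne [5] obtains convergence of the objective values of barrier methods by recasting them as auxiliary-function methods and telescoping.

Our proofs use two outside facts: a real convex function on an open convex subset of $R^n$ is continuous, and a continuous function attains its extrema on a nonempty compact set. Section 2 proves the general convergence theorem without monotonicity or a division into cases. Section 3 replaces stages b) and c) by two estimates, one using (A) and one using (Q). Section 4 completes the proof of the quasibarrier theorem by a comparison with $r=0$, so that the convergence theorem of stage a) is not needed there.

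The individual devices are not new:

- The comparison of two minimum points in Lemma 1 goes back at least to [2]. Its use at $r=0$ is familiar from Tikhonov regularization (see [6]).
- Theorem 2 uses the lower bound of an earlier subproblem, as Byrne does, although here a single fixed subproblem is enough.
- The scaling in Lemma 4 is the usual argument for the linear growth of a convex function, applied also to the constraints.
- Lemma 3, and the idea of moving towards a strictly feasible point, appear in [1].

The contribution is the shorter proof that results from this arrangement.

## 2 Monotonicity and Convergence on an Arbitrary Set

In this section $X$ is any nonempty set, $F,G\colon X\to R$ are any functions, and

$$T(x,r)=F(x)+rG(x),\qquad \hat F=\inf_XF\ge-\infty .$$

**Lemma 1.** Let $0\le s<r$, and let $x$ and $y$ minimize $T(\cdot,r)$ and $T(\cdot,s)$ on $X$, respectively. Then

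$$0\le F(x)-F(y)\le r\,[G(y)-G(x)]. \tag{3}$$

In particular, $G(x)\le G(y)$.

**Proof.** Put $D=G(y)-G(x)$. The minimality of $y$ and of $x$ gives $sD\le F(x)-F(y)\le rD$. Since $s<r$, this forces $D\ge0$, and so $sD\ge0$. Q.E.D.

**Theorem 2** (General convergence; Theorem 4 of [1]). Let $r_k\downarrow0$, and suppose that $x^k$ minimizes $T(\cdot,r_k)$ on $X$ for each $k$. Put $T_k=T(x^k,r_k)$. Then

a) $T_k\to\hat F$;

b) $F(x^k)\to\hat F$;

c) $r_kG(x^k)\to0$, provided that $\hat F$ is finite.

**Proof.** Put $t_k=r_k/r_1$. Since $T$ is affine in $r$,

$$T_k=(1-t_k)F(x^k)+t_kT(x^k,r_1)\ge(1-t_k)F(x^k)+t_kT_1 .$$

Hence, for $k\ge2$ and every $x\in X$,

$$\hat F\le F(x^k)\le\frac{T_k-t_kT_1}{1-t_k}\le\frac{F(x)+r_kG(x)-t_kT_1}{1-t_k}.$$

The last member tends to $F(x)$. As $x$ is arbitrary, both middle members tend to $\hat F$, whether it is finite or not. This gives b) and, since $t_k\to0$, also a). Subtracting b) from a) gives c). Q.E.D.

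## 3 The Existence of Interior Minimum Points

We return to (1) and (2), and assume (CX), (A), (Q). With the value $\Gamma(0)$ given by (Q), the function $\Gamma$ is continuous and convex on $[0,\infty)$. Therefore $G$ and $T(\cdot,r)$ are finite and continuous on the closed convex set $K$.

**Lemma 3.** $\Gamma$ is nonincreasing, and each function $\Gamma[g_i(\cdot)]$ is convex on $K$.

**Proof.** For $0\le\alpha<\beta<\xi$, convexity gives

$$\frac{\Gamma(\beta)-\Gamma(\alpha)}{\beta-\alpha}\le\frac{\Gamma(\xi)-\Gamma(\alpha)}{\xi-\alpha}.$$

By (A) the right side tends to $0$ as $\xi\to\infty$, so $\Gamma(\beta)\le\Gamma(\alpha)$. Finally, a nonincreasing convex function of a concave function is convex. Q.E.D.

**Lemma 4** (Existence). Let $K^0$ be nonempty, let $\hat K$ be nonempty and bounded, and let $r>0$. Then $T(\cdot,r)$ attains its minimum on $K$, and every minimum point lies in $K^0$.

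**Proof.** Both parts use the following consequence of the concavity of $g_i$ and of $g_i(y)\ge0$:

$$g_i[(1-t)y+tx]\ge t\,g_i(x)\qquad(x,y\in K,\ \ 0\le t\le1). \tag{4}$$

**I.** *The minimum is attained.* After a translation and a dilation of $R^n$, and the subtraction of a constant from $f$, we may assume that $0\in\hat K$, that $f(0)=0$, and that $\hat K$ lies in the open unit ball. The compact set $S=\{x\in K\mid\|x\|=1\}$ contains no optimal point. So there are $\varepsilon,C>0$ such that $f\ge\varepsilon$ and all $g_i\le C$ on $S$. (If $S$ is empty, any constants will do.)

Let $x\in K$ and $\mu=\|x\|\ge1$. Then $x/\mu\in S$. The convexity of $f$, and (4) with $y=0$ and $t=1/\mu$, give

$$f(x)\ge\mu f(x/\mu)\ge\varepsilon\mu,\qquad g_i(x)\le\mu\,g_i(x/\mu)\le C\mu .$$

Since $\Gamma$ is nonincreasing,

$$T(x,r)\ge\varepsilon\mu+rm\,\Gamma(C\mu).$$

By (A) the right side tends to $+\infty$ with $\mu$. Thus the nonempty closed set $\{x\in K\mid T(x,r)\le T(0,r)\}$ is bounded, and the minimum is attained.

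**II.** *Every minimum point is interior.* Let $y\in K$ satisfy $g_j(y)=0$ for some $j$. Choose $a\in K^0$ and put $z=(1-t)y+ta$, where $0<t\le1$. Write

$$T(\cdot,r)=U+r\,\Gamma[g_j(\cdot)].$$

The sum $U$ of the remaining terms is finite and convex on $K$, by Lemma 3. Also $\Gamma[g_j(z)]\le\Gamma[t\,g_j(a)]$, by (4) and Lemma 3. Hence

$$\frac{T(z,r)-T(y,r)}{t}\le U(a)-U(y)+r\,\frac{\Gamma[t\,g_j(a)]-\Gamma(0)}{t}.$$

Since $g_j(a)>0$, (Q) shows that the right side tends to $-\infty$ as $t\downarrow0$. So $T(z,r)<T(y,r)$ for small $t$, and $y$ is not a minimum point. Q.E.D.

## 4 The Convergence Theorem for Convex Programming

**Theorem 5** (Theorem 11 of [1]). In the convex problem (1), let $K^0$ be nonempty and let $\hat K$ be nonempty and bounded. Let $\Gamma$ satisfy (CX), (A), (Q). Then:

(i) for every $r>0$, the function (2) has a minimum point on $K^0$.

Further, let $r_k\downarrow0$, let $x^k$ be any minimum point of $T(\cdot,r_k)$ on $K^0$, and let $\hat x\in\hat K$. Then:

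(ii) $T(x^k,r_k)$ and $f(x^k)$ both tend to $f(\hat x)$;

(iii) all limit points of $\{x^k\}$ lie in $\hat K$;

(iv) if $\Gamma<0$ on $(0,\infty)$, then $T(x^k,r_k)$ is strictly increasing;

(v) $f(x^k)$ is nonincreasing;

(vi) $G(x^k)$ is nondecreasing and has a finite limit.

**Proof.** Lemma 4 gives (i). It also shows that the minima over $K^0$ and $K$ are equal, so $x^k$ minimizes $T(\cdot,r_k)$ on all of $K$. The point $\hat x$ minimizes $T(\cdot,0)=f$ on the same set. Apply Lemma 1 with $X=K$, $F=f$ and $r=r_k$, first for $s=r_{k+1}$ and then for $s=0$. For every $k$ we obtain

$$f(x^{k+1})\le f(x^k),\qquad G(x^k)\le G(x^{k+1}),\qquad G(x^k)\le G(\hat x),$$

which proves (v) and (vi), and also

$$0\le f(x^k)-f(\hat x)\le r_k\,[G(\hat x)-G(x^k)].$$

As $G(x^k)$ is bounded and $r_k\to0$, (ii) follows. Since $K$ is closed and $f$ is continuous, (ii) implies (iii). Under the hypothesis of (iv) we have $G(x^{k+1})<0$, so

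$$T(x^k,r_k)\le T(x^{k+1},r_k)<T(x^{k+1},r_{k+1}).$$

Q.E.D.

**Remark.** In [1] the sequences in (v) and (vi) are called decreasing and increasing, in the weak sense of Lemma 1 there. Strict monotonicity can fail: for $f(x)=x^2$ and $g_1(x)=1-x^2$ on $R$, every $x^k$ is $0$.

**Remark.** The superlinear rate with respect to the parameter is also recovered in the setting of Theorem 5, by the argument of Theorem 6 in [1]. Apply (3) to $x^k$ and $x^j$ with $j>k$, and let $j\to\infty$. With $\hat G=\lim G(x^j)$, this gives

$$0\le f(x^k)-f(\hat x)\le r_k\,[\hat G-G(x^k)]=o(r_k).$$
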